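\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\De}{\mathrm{De}_\theta}
\newcommand{\mudata}{\mu_{\mathrm{data}}}
\newcommand{\murec}{\mu_{\mathrm{rec}}}
\newcommand{\mugen}{\mu_{\mathrm{gen}}}
\newcommand{\mulatent}{\mu_{\mathrm{latent}}}
\newcommand{\muprior}{\mu_{\mathrm{prior}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\Llatent}{\mathcal{L}_{\mathrm{latent}}}

\newtheorem{theorem}{Theorem}[section]
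\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{One Coordinate at a Time:\\ A Short Proof of the Time-Causal VAE Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Acciaio, Eckstein and Hou that bounds the causal Wasserstein error of a time-causal variational autoencoder (TC-VAE) in terms of its reconstruction and latent errors. The reconstructed path is corrected one coordinate at a time until it has the generated distribution, and the probability of each correction is estimated by the triangle inequality for ordinary total variation. This yields the theorem under its original assumptions and with its original constant. The proof needs no bi-causal couplings, no chain rule for entropy and no martingales, and it uses Pinsker's inequality once. A variant recovers the horizon-free constant of Beiglb\"ock and Zona.

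\medskip
\noindent\emph{Keywords:} causal Wasserstein distance, variational autoencoder, maximal coupling, total variation\\
MSC (2020): 49Q22, 60E15, 68T07
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generator of financial time series is useful when decisions tested on its output remain sound on market data. A decision can only depend on prices that have already been observed, so the two distributions should be compared in a way that respects the order of time. Causal and adapted Wasserstein distances serve this purpose; see \cite{PP14,BBBE20}. They are expensive to compute, which makes it desirable to bound them by quantities that arise in training.

Acciaio, Eckstein and Hou \cite{AEH26} obtained such a bound for their time-causal variational autoencoder. Its encoder sends the data distribution $\mudata$ to a latent distribution $\mulatent$. Its decoder sends $\mulatent$ to the reconstructed distribution $\murec$, and a prior $\muprior$ to the generated distribution $\mugen$. Their main result \cite[Theorem~2.5 and Corollary~2.6]{AEH26} is that, for paths of length $T$, with $\murec$ and $\mugen$ supported in the unit ball,
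\begin{equation}\label{eq:intro}
\CW_1(\mudata,\mugen)\le \Lrec+2(2^T-1)\sqrt{\tfrac12\DKL(\mulatent|\muprior)},
\end{equation}
and the last term alone bounds $\CW_1(\murec,\mugen)$. Here $\Lrec$ is the mean reconstruction error.

The difficulty lies in causality. Pinsker's inequality shows that $\murec$ and $\mugen$ are close in total variation, but a maximal coupling of the two inspects the whole path before deciding whether to change it. The earlier arguments, reviewed below, build a coupling that keeps the two paths equal for as long as possible, and then study the measure carried by the histories that still agree. We dispense with this measure. Starting from the reconstructed path $Y$, we produce a path $\hat Y\sim\mugen$ as follows:
\begin{enumerate}[(i)]
\item \textbf{Correction:} at time $t$, append the uncorrected value $Y_t$ to the corrected past $\hat Y_{1:t-1}$. The past already has the right law, so the law of this hybrid path can be put right by resampling its last coordinate only. The probability of resampling is the total variation distance from the hybrid law to the target law.
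\item \textbf{Estimate:} the hybrid path equals $Y_{1:t}$ unless an earlier coordinate was changed. Hence the probability $p_t$ of a change at time $t$ is at most $p_1+\dots+p_{t-1}+\TV(\murec,\mugen)$.
\end{enumerate}
Solving this recursion gives the constant in \eqref{eq:intro}. The coupling is causal because the procedure never looks ahead.

\medskip
\noindent\textbf{Organization of the paper.} This section ends with a discussion of earlier work and with notation. The complete proof of the theorem is in Sections~\ref{sec:dist} and~\ref{sec:vae}. The remaining parts are complements on which it does not depend: Section~\ref{sec:horizon} improves the constant, Section~\ref{sec:loss} treats the loss used in training, and Section~\ref{sec:rob} gives a consequence for stochastic optimization.

\paragraph{Related Literature.}
The proof in \cite{AEH26} rests on two results from adapted transport. One is the triangle inequality for $\CW_1$; see \cite[Lemma~3.1 and Corollary~3.2]{EP24}. The other, which contains most of the work, is the theorem of Eckstein and Pammer \cite[Lemma~3.5]{EP24} that adapted total variation is at most $2^T-1$ times total variation. They couple the one-step conditional laws of the two processes, isolate the diagonal part of the coupling, and compare the conditional laws after integrating against that part. They arrive at the same numerical recursion as we do. Acciaio, Hou and Pammer \cite{AHP25} later found the sharp factor $2T-1$.

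The closest work is by Beiglb\"ock and Zona \cite{BZ25}, who prove two inequalities that can replace the Eckstein--Pammer lemma. The first gives \eqref{eq:intro} with constant $2\sqrt T$. It combines a formula for the diagonal mass of the stepwise maximal coupling with Pinsker's inequality for each conditional law, the Cauchy--Schwarz inequality and the chain rule for entropy; see also \cite{Par26}. The second gives the constant $4$. It constructs the optimal causal coupling for the discrete cost, expresses its diagonal part through the density martingale, and estimates it by an entropy recursion and the chain rule. All these results say more than \eqref{eq:intro} requires, since their couplings are bi-causal or optimal. We ask for neither property, and as a result our induction carries only the numbers $p_t$.

The tools we use are known. Lemma~\ref{lem:step} is a conditional form of the classical maximal coupling. Its accept-or-resample rule also underlies speculative sampling \cite{LKM23,CBI23}, and matching two residual measures along a common marginal is part of the construction in \cite[Section~3]{BZ25}. Describing causal couplings through independent noise is standard; see e.g.\ \cite{BL18}. Our contribution is to apply the one-step coupling to the hybrid path, which reduces the estimate to the single line \eqref{eq:rec} below.

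\paragraph{Notation.}
A path is a vector $x=(x_1,\dots,x_T)\in\R^{dT}$ with $x_t\in\R^d$. We set $x_{1:t}=(x_1,\dots,x_t)$, with $x_{1:0}$ empty, and $\|x\|=\sum_{t}|x_t|$, where $|\cdot|$ is the Euclidean norm. The unit ball is $B_1=\{x:\|x\|\le1\}$. We write $\calP_1(\R^{dT})$ for the path laws with finite first moment, and $\mu_{1:t}$ for the law of $x_{1:t}$ under $\mu$. The underlying probability space $(\Omega,\mathcal F,\sP)$ is assumed to carry all the independent uniform variables we need. The \emph{law of $V$ on an event $A$} is the measure $\sP(\{V\in\cdot\}\cap A)$.

For probability measures $\alpha,\beta$, let $(\alpha-\beta)^+$ be the positive part of $\alpha-\beta$, so that
\[
\alpha=\alpha\wedge\beta+(\alpha-\beta)^+,\qquad \beta=\alpha\wedge\beta+(\beta-\alpha)^+.
\]
The total variation distance $\TV(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$ is the mass of $(\alpha-\beta)^+$. Directly from the definition, it does not increase when the same map is applied to both measures, and it is at most $\sP(V\ne V')$ whenever $V\sim\alpha$ and $V'\sim\beta$. The relative entropy is $\DKL(\alpha|\beta)=\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if $\alpha\ll\beta$, and $+\infty$ otherwise. We use two textbook results.
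\begin{itemize}
\item \emph{Pinsker's inequality} \cite[Lemma~2.5]{Tsy09}: $\TV(\alpha,\beta)\le\sqrt{\frac12\DKL(\alpha|\beta)}$.
\item \emph{Sampling from a conditional law} \cite[Theorem~6.3 and Lemma~3.22]{Kal02}: if $\rho$ is a finite measure on $\R^m\times\R^d$, $m\ge0$, with first marginal $\rho_1$, then there is a Borel map $g\colon\R^m\times[0,1]\to\R^d$ such that $(v,u)\mapsto(v,g(v,u))$ pushes $\rho_1\otimes\mathrm{Leb}$ forward to $\rho$. We call $g$ a \emph{sampler} for $\rho$. For $\rho=0$ any $g$ will do.
\end{itemize}

\section{Causal generator}
\label{sec:gen}

We first recall the causal distance and show how to correct a single coordinate. We then apply this correction along the output of the autoencoder.

\subsection{Causal Distances}
\label{sec:dist}

\begin{definition}[Causal and adapted Wasserstein distances]
Let $\mu,\nu\in\calP_1(\R^{dT})$. A pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$ is a \emph{causal coupling} if
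\[
\mathrm{Law}(X\mid X_{1:t},Y_{1:t})=\mathrm{Law}(X\mid X_{1:t}),\qquad t=1,\dots,T.
\]
It is \emph{bi-causal} if $(Y,X)$ is causal too. The infimum of $\E\|X-Y\|$ over causal couplings is $\CW_1(\mu,\nu)$, and the infimum over bi-causal couplings is $\AW_1(\mu,\nu)$.
\end{definition}

We check causality by the following criterion:
\begin{equation}\label{eq:crit}
\begin{gathered}
\text{if $\xi$ is independent of $X$ and each $Y_{1:t}$ is a Borel function}\\
\text{of $(X_{1:t},\xi)$, then $(X,Y)$ is causal.}
\end{gathered}
\end{equation}
Indeed, $\E[f(X)\mid X_{1:t},\xi]=\E[f(X)\mid X_{1:t}]$ for bounded Borel $f$, and it remains to condition both sides on $(X_{1:t},Y_{1:t})$.

\begin{lemma}\label{lem:step}
Let $\alpha,\beta$ be probability measures on $\R^m\times\R^d$ with the same first marginal. Let $(V,W)\sim\alpha$, and let $U=(U',U'')$ be uniform on $[0,1]^2$ and independent of $(V,W)$. Then there is a Borel function $\hat W$ of $(V,W,U)$ such that
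\[
(V,\hat W)\sim\beta\qquad\text{and}\qquad\sP(\hat W\ne W)\le\TV(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
Let $a=d(\alpha\wedge\beta)/d\alpha$, and let $g$ be a sampler for $\rho=(\beta-\alpha)^+$. On the acceptance event $A=\{U'\le a(V,W)\}$ put $\hat W=W$, and on $A^c$ put $\hat W=g(V,U'')$.

The pair $(V,W)$ has law $\alpha\wedge\beta$ on $A$ and law $(\alpha-\beta)^+$ on $A^c$. In particular, $\sP(A^c)=\TV(\alpha,\beta)$. Since $(\alpha-\beta)^+-\rho=\alpha-\beta$ has zero first marginal, the law of $V$ on $A^c$ is $\rho_1$. As $U''$ is independent of $(V,W,U')$, the law of $(V,\hat W)$ on $A^c$ is $\rho$. Altogether, $(V,\hat W)$ has law $\alpha\wedge\beta+\rho=\beta$.
\end{proof}

\subsection{The TC-VAE bound}
\label{sec:vae}

A Borel map between path spaces is \emph{causal} if, for each $t$, its output at time $t$ depends only on its input up to time $t$. The TC-VAE of \cite{AEH26} consists of causal maps $\mu_\phi,\sigma_\phi\colon\R^{dT}\to\R^{d_ZT}$ and $\De\colon\R^{d_ZT}\to\R^{dT}$, together with a prior $\muprior$ on $\R^{d_ZT}$. Given $X\sim\mudata\in\calP_1(\R^{dT})$ and an independent standard Gaussian vector $\varepsilon$ in $\R^{d_ZT}$, set
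\[
Z=\mu_\phi(X)+\sigma_\phi(X)\varepsilon,\qquad Y=\De(Z),\qquad \Lrec=\E\|X-Y\|,
\]
where the product is taken coordinatewise. Thus $Y_{1:t}$ is a Borel function of $(X_{1:t},\varepsilon)$. The laws of $Z$ and $Y$ are $\mulatent$ and $\murec$, and $\mugen$ is the image of $\muprior$ under $\De$. We abbreviate $D=\DKL(\mulatent|\muprior)$.

\begin{theorem}[{\cite[Theorem~2.5 and Corollary~2.6]{AEH26}}]\label{thm:main}
Suppose that $\murec$ and $\mugen$ are supported in $B_1$, and let $C=2(2^T-1)$. Then
\begin{align}
\CW_1(\murec,\mugen)&\le C\sqrt{D/2},\label{eq:main1}\\
\CW_1(\mudata,\mugen)&\le\Lrec+C\sqrt{D/2}.\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Write $\mu=\murec$, $\nu=\mugen$ and $\delta=\TV(\mulatent,\muprior)$. Pinsker's inequality gives $\delta\le\sqrt{D/2}$. Moreover $\TV(\mu_{1:t},\nu_{1:t})\le\delta$, because these two measures are the images of $\mulatent$ and $\muprior$ under the same map.

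Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]^2$, and independent of $(X,\varepsilon)$. We construct $\hat Y_{1:t}\sim\nu_{1:t}$ as a Borel function of $(Y_{1:t},U_{1:t})$, starting from the empty path. Once $\hat Y_{1:t-1}$ is defined, let $\alpha_t$ be the law of $(\hat Y_{1:t-1},Y_t)$. Both $\alpha_t$ and $\nu_{1:t}$ have first marginal $\nu_{1:t-1}$. So Lemma~\ref{lem:step}, applied to this pair with noise $U_t$, provides $\hat Y_t$ such that $\hat Y_{1:t}\sim\nu_{1:t}$ and $p_t:=\sP(\hat Y_t\ne Y_t)\le\TV(\alpha_t,\nu_{1:t})$.

The path $(\hat Y_{1:t-1},Y_t)$ equals $Y_{1:t}$ unless $\hat Y_s\ne Y_s$ for some $s<t$. Therefore
\begin{equation}\label{eq:rec}
p_t\le\TV(\alpha_t,\mu_{1:t})+\TV(\mu_{1:t},\nu_{1:t})\le p_1+\dots+p_{t-1}+\delta.
\end{equation}
By induction, $p_t\le2^{t-1}\delta$. Since $|Y_t-\hat Y_t|\le2$ almost surely,
\[
\E\|Y-\hat Y\|\le2\sum_{t=1}^Tp_t\le2(2^T-1)\delta\le C\sqrt{D/2}.
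\]
By \eqref{eq:crit} with $\xi=U_{1:T}$, the coupling $(Y,\hat Y)$ is causal, which proves \eqref{eq:main1}. By \eqref{eq:crit} with $\xi=(\varepsilon,U_{1:T})$, so is $(X,\hat Y)$. Then \eqref{eq:main2} follows from $\|X-\hat Y\|\le\|X-Y\|+\|Y-\hat Y\|$.
\end{proof}

\begin{remark}
The support assumption entered only through $|Y_t-\hat Y_t|\le2$. The theorem therefore holds, with the same constant, if $B_1$ is replaced by the Euclidean unit ball of $\R^{dT}$ or by the still larger set $\{x:\max_t|x_t|\le1\}$.
\end{remark}

\subsection{Dependence on the horizon}
\label{sec:horizon}

The doubling in \eqref{eq:rec} arises because a path that has been changed once can be charged again later. To avoid this, we force a rejection at every step after the first one. The construction then becomes the coupling of \cite[Section~3]{BZ25}. The constant $4$ below comes from \cite[Theorem~3.4]{BZ25}, as does the idea of following the entropy of the accepted mass. We take densities on the whole latent path. This makes that entropy decrease in time, so the chain rule is not needed here either.

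\begin{proposition}\label{prop:horizon}
Theorem~\ref{thm:main} holds with $C=\min\{2T,4\}$.
\end{proposition}

\begin{proof}
Fix $\dagger\in\R^d$ with $|\dagger|>1$, and put $A_0=\Omega$. Repeat the construction, but at step $t$ apply Lemma~\ref{lem:step} to $(\hat Y_{1:t-1},W_t)$, where $W_t=Y_t$ on $A_{t-1}$ and $W_t=\dagger$ otherwise. Let $\alpha_t$ be the law of this pair and $A_t$ the acceptance event. As before, $\hat Y_{1:t}\sim\nu_{1:t}$ is a Borel function of $(Y_{1:t},U_{1:t})$, so both couplings are causal.

Since $\nu_{1:t}$ gives no mass to paths ending in $\dagger$, almost surely $A_t\subseteq A_{t-1}$ and $\hat Y_{1:t}=Y_{1:t}$ on $A_t$. Thus $\E\|Y-\hat Y\|\le2p$, where $p=\sP(A_T^c)$. The estimate \eqref{eq:rec} becomes
\[
\sP(A_t^c)=\TV(\alpha_t,\nu_{1:t})\le\sP(A_{t-1}^c)+\delta.
\]
Hence $p\le T\delta$, which gives the constant $2T$.

For the constant $4$ we show that $p^2/2\le D$, assuming as we may that $D<\infty$. On the latent space, let $\E_0$ denote expectation under $\muprior$, and let $\calG_t$ be the $\sigma$-field generated by $z\mapsto\De(z)_{1:t}$. Let $r_t$ be the $\muprior$-density of the law of $Z$ on $A_t$. Away from the paths ending in $\dagger$, the measure $\alpha_t$ is the law of $Y_{1:t}$ on $A_{t-1}$. There it has a $\nu_{1:t}$-density $h_t$, with $h_t(\De(\cdot)_{1:t})=\E_0[r_{t-1}\mid\calG_t]$, and the acceptance probability is $1/\max\{1,h_t\}$. As $U_t$ is independent of $(Z,U_{1:t-1})$, it follows that
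\[
r_t=r_{t-1}/c_t,\qquad c_t=\max\{1,\E_0[r_{t-1}\mid\calG_t]\}.
\]
Let $\Psi(u)=u\log u-u+1\ge0$. By convexity of $\Psi$, and then by its nonnegativity,
\[
\Psi(r_{t-1})-\Psi(r_t)\ge(c_t-1)\,r_t\log r_t\ge(c_t-1)(r_t-1).
\]
The last term is integrable, being at most $r_{t-1}+c_t$ in absolute value. Its mean is zero, because $\E_0[r_t\mid\calG_t]=1$ on $\{c_t>1\}$. Summing over $t$ and using Jensen's inequality, we get
\[
D=\E_0\Psi(r_0)\ge\E_0\Psi(r_T)\ge\Psi(1-p)\ge p^2/2.
\]
The final step holds since $\Psi(1)=\Psi'(1)=0$ and $\Psi''\ge1$ on $(0,1]$.
\end{proof}

\subsection{TC-VAE Loss}
\label{sec:loss}

Let $q_\phi(\cdot|x)$ be the law of $\mu_\phi(x)+\sigma_\phi(x)\varepsilon$. For training, \cite{AEH26} replaces $D$ by
\[
\Llatent=\E\big[\DKL\big(q_\phi(\cdot|X)\,\big|\,\muprior\big)\big].
\]
Convexity of relative entropy gives $D\le\Llatent$, so \eqref{eq:main2} remains true after this replacement. For this weaker bound, the independent coupling already suffices. Similar changes of measure have been used for the ordinary Wasserstein distance in \cite{MCG23,CZS25}.

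\begin{proposition}\label{prop:loss}
If $\murec$ and $\mugen$ are supported in $B_1$, then
\[
\CW_1(\mudata,\mugen)\le\AW_1(\mudata,\mugen)\le\Lrec+\sqrt{2\Llatent}.
\]
\end{proposition}

\begin{proof}
For $\mudata$-almost every $x$, both $q_\phi(\cdot|x)$ and $\muprior$ are concentrated on $\De^{-1}(B_1)$. On this set the function $z\mapsto\|x-\De(z)\|$ takes values in an interval of length $2$. By Pinsker's inequality,
\[
\int\|x-y\|\,\mugen(dy)\le\int\|x-\De(z)\|\,q_\phi(dz|x)+\sqrt{2\DKL\big(q_\phi(\cdot|x)\,\big|\,\muprior\big)}.
\]
Integrate against $\mudata$ and apply Jensen's inequality to the square root. The left-hand side becomes the cost of the independent coupling, which is bi-causal.
\end{proof}

\begin{remark}
The proof shows that $\Lrec+\sqrt{2\Llatent}\ge\inf_y\E\|X-y\|$. A bound in terms of $\Llatent$ can thus be small only if the data are concentrated near one path. This is why it matters that Theorem~\ref{thm:main} is stated with $D$.
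\end{remark}

\section{Causal Robustness}
\label{sec:rob}

In \cite[Section~3]{AEH26}, the bound is used to compare optimal values under the data and generated distributions. Our construction gives such a comparison directly, because a strategy for the generated path can be run on the corrected market path.

Let $K\subseteq\R^{dT}$ be a nonempty Borel set, and let $\calH$ consist of all causal maps $H\colon\R^{dT}\to K$. Let $\calQ\colon\R^{dT}\times K\to\R$ be Borel, with $\calQ(\cdot,h)$ being $L$-Lipschitz for every $h$ and $\inf_{h\in K}\calQ(0,h)>-\infty$. Define
\[
\calV(\mu)=\inf_{H\in\calH}\int\calQ(x,H(x))\,\mu(dx),\qquad\mu\in\calP_1(\R^{dT}).
\]
This setting differs somewhat from that of \cite{AEH26}: we constrain only the values of a strategy and impose a lower bound on $\calQ$, but we assume no convexity.

\begin{corollary}
If $\murec$ and $\mugen$ are supported in $B_1$, then
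\[
\calV(\mudata)\le\calV(\mugen)+L\Big(\Lrec+\min\{2T,4\}\sqrt{D/2}\Big).
\]
\end{corollary}

\begin{proof}
The path in Proposition~\ref{prop:horizon} has the form $\hat Y=\Phi(X,\xi)$, where $\Phi$ is Borel, $\xi=(\varepsilon,U_{1:T})$ is independent of $X$, and $\Phi(\cdot,e)$ is causal for every $e$. If $G\in\calH$, then $G\circ\Phi(\cdot,e)\in\calH$, so $\calV(\mudata)\le\E\,\calQ(X,G(\Phi(X,e)))$. We integrate over the law of $\xi$. Fubini's theorem applies because $\calQ(x,h)+L\|x\|$ is bounded below, and we obtain
\[
\calV(\mudata)\le\E\,\calQ(X,G(\hat Y))\le\E\,\calQ(\hat Y,G(\hat Y))+L\,\E\|X-\hat Y\|.
\]
Now take the infimum over $G$ and insert the estimate for $\E\|X-\hat Y\|$.
\end{proof}

\begin{thebibliography}{BBBE20}

\bibitem[AEH26]{AEH26}
B.~Acciaio, S.~Eckstein and S.~Hou.
Time-causal VAE: Robust financial time series generator.
\emph{SIAM J. Financial Math.} 17 (2026), 245--279.
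Statement numbers refer to arXiv:2411.02947 (November 2024).

\bibitem[AHP25]{AHP25}
B.~Acciaio, S.~Hou and G.~Pammer.
Estimating causal distances with non-causal ones.
arXiv:2506.22421, 2025.

\bibitem[BBBE20]{BBBE20}
J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder.
Adapted Wasserstein distances and stability in mathematical finance.
\emph{Finance Stoch.} 24 (2020), 601--632.

\bibitem[BL18]{BL18}
M.~Beiglb\"ock and D.~Lacker.
Denseness of adapted processes among causal couplings.
arXiv:1805.03185, 2018.

\bibitem[BZ25]{BZ25}
M.~Beiglb\"ock and M.~Zona.
Pinsker's inequality for adapted total variation.
arXiv:2506.22106, first posted 2025. We cite the revised version, which includes the causal case.

\bibitem[CBI+23]{CBI23}
C.~Chen, S.~Borgeaud, G.~Irving, J.-B.~Lespiau, L.~Sifre and J.~Jumper.
Accelerating large language model decoding with speculative sampling.
arXiv:2302.01318, 2023.

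\bibitem[CZS25]{CZS25}
Q.~Chen, J.~Zhu and F.~Shkurti.
Generalization in VAE and diffusion models: A unified information-theoretic analysis.
arXiv:2506.00849, 2025.

\bibitem[EP24]{EP24}
S.~Eckstein and G.~Pammer.
Computational methods for adapted optimal transport.
\emph{Ann. Appl. Probab.} 34 (2024), 675--713.

\bibitem[Kal02]{Kal02}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. 2nd ed., Springer, 2002.

\bibitem[LKM23]{LKM23}
Y.~Leviathan, M.~Kalman and Y.~Matias.
Fast inference from transformers via speculative decoding.
\emph{International Conference on Machine Learning}, 2023.

\bibitem[MCG23]{MCG23}
S.~D.~Mbacke, F.~Clerc and P.~Germain.
Statistical guarantees for variational autoencoders using PAC-Bayesian theory.
\emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem[Par26]{Par26}
J.~Park.
On a $T_1$ transport inequality for the adapted Wasserstein distance.
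\emph{Electron. Commun. Probab.} 31 (2026).

\bibitem[PP14]{PP14}
G.~Ch.~Pflug and A.~Pichler.
\emph{Multistage Stochastic Optimization}. Springer, 2014.

\bibitem[Tsy09]{Tsy09}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
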